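# Reverse Mode Differentiation of Gradient Descent with Few Stored Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Reverse mode differentiation of $K$ steps of Gradient Descent stores $K$ iterates. The inexact variant analysed by Mehmood and Ochs stores one, and its guarantees concern runs that have nearly converged. We determine how well $n$ stored vectors can reproduce the exact derivative. We consider deterministic schemes that evaluate derivatives only in the span of these vectors, so iterates are not recomputed. The objective is $L$-smooth and convex with Lipschitz second derivatives, and the step size is at most $1/L$. For $n$ up to a fixed fraction of $K$, the optimal normalized worst-case error has order
$$\min\{1,\ \Lambda^{4/3}n^{-7/3},\ \Lambda^{2}n^{-3}\}.$$
Here $\Lambda\ge1$ is the product of the Lipschitz constant of the second derivatives, the initial distance to a minimizer and the sum of the step sizes. A piecewise cubic fit of the iterates attains this order. For the Heavy-ball method with Polyak's parameters, no bound independent of the condition number exists, even on quadratics.

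## 1 Introduction

Let $f:\mathbb R^N\times\mathbb R^P\to\mathbb R$ be smooth, and convex in its first argument. Suppose that the problem
$$\min_{x\in\mathbb R^N} f(x,u) \tag{$\mathcal P$}$$
is treated by $K$ steps of Gradient Descent with step size $\alpha$. Learning the parameter $u$ requires the derivative $D_ux_K$ of the output. When $P$ is large, one uses the reverse mode of automatic differentiation (AD), which needs all the iterates.

Mehmood and Ochs [1] analyse this exact mode together with a memory efficient one, in which the last iterate stands in for all the others. Their convergence results, for Gradient Descent and the Heavy-ball method, describe the limit $K\to\infty$. When a run is stopped early, the two modes can give very different answers. We ask how far the memory efficient mode can be improved by letting it keep $n$ vectors.

Let $C$ be the Lipschitz constant of the second derivatives, let $R$ bound the initial distance to a minimizer, and set $\Lambda=CR\alpha K$. We assume $\alpha\le1/L$ and $\Lambda\ge1$. The lower bounds need $n$ to be at most a fixed fraction of $K$. Our results are as follows.

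- In the worst case, the mean distance of the Gradient Descent iterates from the best $n$-dimensional subspace has order $R\,\Phi(n,\Lambda)$, where
$$\Phi(n,\Lambda):=\min\{n^{-3/2},\ \Lambda^{1/3}n^{-7/3},\ \Lambda n^{-3}\}. \tag{1}$$

- For deterministic schemes without recomputation, a small normalized error $\varepsilon$ in $D_ux_K$ costs
$$\Theta\big(\min\{K,\ \Lambda^{4/7}\varepsilon^{-3/7},\ \Lambda^{2/3}\varepsilon^{-1/3}\}\big)$$
stored vectors. The same lower bound holds for the number of bits per coordinate in any encoding of the trajectory.

- For the Heavy-ball method with Polyak's parameters and condition number $\kappa$, such schemes need a fixed fraction of $K$ vectors at $K=\lfloor\sqrt\kappa\rfloor$, even on quadratics.

The main difficulty is the middle term in (1). It comes from an interaction between convexity and the Lipschitz continuity of the Hessian.

### 1.1 Related Work

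Differentiating at the last iterate goes back to Gilbert [2] and Christianson [3]. Shaban et al. [4] keep the last few iterates. Grazzi et al. [5], Scieur et al. [6] and Mehmood et al. [7] give non-asymptotic bounds for derivative iterates. These analyses rely on contraction or on quadratic structure.

Exact derivatives can be obtained with less memory by other means. Griewank [8] recomputes iterates from checkpoints, and Maclaurin et al. [9] run a momentum method backwards. Both generate new points from gradient evaluations during the reverse pass, so our lower bounds do not apply to them.

The closest earlier work replaces the trajectory by a compressed one. Fu et al. [10] use the segment between the first and the last iterate. In optimal control, Weiser and Götschel [11] compress the states, and Muthukumar et al. [12] sketch them, with errors governed by the singular values of the trajectory. Gupta et al. [13] bound the path length of Gradient Descent, which yields approximations with error of order $1/n$. We know of no earlier matching bounds for our question.

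The exponent $3/2$ in (1) is familiar from the time regularity of parabolic variational inequalities; see Savaré [14]. Our proofs also borrow Glaeser's argument for nonnegative functions [15] and Campanato's iteration over scales [16]. To our knowledge, the exponent $7/3$ and the resulting memory bounds are new.

## 2 Problem Setting

We fix the parameter $u$ and omit it when convenient. The function $f$ is twice continuously differentiable, and the run starts at $x_0=0$. Given $\alpha,B,C,R>0$, we make two assumptions.

**Assumption A1.** For all $x$ we have $0\preceq\nabla_x^2f(x,u)\preceq\alpha^{-1}I$, and $f(\cdot,u)$ has a minimizer $x^*$ with $\|x^*\|\le R$.

**Assumption A2.** For all $x$ we have $\|\nabla_{xu}f(x,u)\|\le B$. The maps $\nabla_x^2f(\cdot,u)$ and $\nabla_{xu}f(\cdot,u)$ are $C$-Lipschitz in operator norm.

We write $T=\alpha K$ and $\Lambda=CRT$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. The letter $c$ denotes a positive absolute constant that may change between occurrences.

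### 2.1 Recap of AD

Gradient Descent is the iteration
$$x_{k+1}=x_k-\alpha g_k,\qquad g_k=\nabla_xf(x_k,u). \tag{GD}$$
The Jacobians $J_k=D_ux_k$ satisfy $J_0=0$ and
$$J_{k+1}=\big(I-\alpha\nabla_x^2f(x_k)\big)J_k-\alpha\nabla_{xu}f(x_k). \tag{GD-F}$$
Hence $\|J_K\|\le BT$, and we normalize errors by $BT$.

For a vector $r$, the reverse mode starts from $\bar x_K=r^\top$ and $\bar u=0$. It obtains $\bar u=r^\top J_K$ by performing, for $k=K-1,\dots,0$,
$$\bar u\leftarrow\bar u-\alpha\bar x_{k+1}\nabla_{xu}f(x_k),\qquad \bar x_k=\bar x_{k+1}\big(I-\alpha\nabla_x^2f(x_k)\big). \tag{GD-R}$$

### 2.2 Inexact AD

The inexact mode of [1] runs (GD-R) with $x_K$ in place of every $x_k$. We allow much more.

**Definition.** An *$n$-vector scheme* is a deterministic procedure with two stages.

1. The forward stage sees the iterates, function values and gradients of the run. It selects a subspace $V\subset\mathbb R^N$ of dimension at most $n$.
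2. The reverse stage receives a unit vector $r$ and estimates $r^\top J_K$. It may evaluate $f$ and its first and second derivatives at any number of points $(x,u)$ with $x\in V$.

In an *$n$-bit scheme*, the forward stage instead writes $nN$ bits. A decoder that does not depend on $f$ turns them into a set $V$ of at most $K$ points. The reverse stage is as above.

The *error* of a scheme on $f$ is the largest Euclidean error of its estimate over all $r$.

**Example.** The inexact mode of [1] is a $1$-vector scheme. Truncation [4], interpolation [10] and projection on principal components are also vector schemes. Quantizing the iterates gives a bit scheme.

## 3 AD of Gradient Descent

We first study the iterates. In Lemmas 1–3 we assume A1 and A2 and take $\alpha=1$, which amounts to replacing $f$ by $\alpha f$. Put $f_k=f(x_k)$ and
$$E[i,j]=\|g_i\|^2-\|g_j\|^2.$$
The first lemma says that the trajectory cannot turn without slowing down.

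**Lemma 1.** *The norms $\|g_k\|$ are non-increasing, $\|g_k\|\lesssim R/(k+1)$, and $\|x_k-x^*\|\le R$. For $i\le j$,*
$$f_j-f_i-\langle g_i,x_j-x_i\rangle+\frac12\sum_{k=i}^{j-1}\|g_k-g_i\|^2\le\frac{j-i}{2}E[i,j]. \tag{2}$$
*For $S\ge1$ and $i\le l\le i+S$,*
$$\|g_l-g_i\|\le3\sqrt{E[i,i+2S]}. \tag{3}$$

See Section A.1 for the proof.

Along $\tau$ steps, Taylor's theorem linearizes the gradient with an error proportional to $\tau^2$. The next lemma uses convexity to obtain $\tau^{4/3}$, in a norm that discounts directions of large curvature.

**Lemma 2.** *Let $t>0$ and let $W\subset[t/2,\infty)$ consist of $\tau$ consecutive indices. Let $a>0$ satisfy $E[i,j]\le a(j-i)$ whenever $i\ge t/4$ and $W\subset[i,j)$. Suppose that*
$$\mu:=(C^2a\tau^2)^{1/3}\ge1/t.$$
*Let $H$ be the Hessian at the first iterate of $W$. Then there is an affine function $k\mapsto\ell_k$ with*
$$\big\|(I+\tau H)^{-1}(g_k-Hx_k-\ell_k)\big\|\lesssim C^{1/3}a^{2/3}\tau^{4/3}\qquad(k\in W).$$

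See Section A.2 for the proof.

For a finite index set $W$, write $\|v\|_W$ for the root mean square of $\|v_k\|$ over $k\in W$. Let $\operatorname{osc}(W)$ be the minimum of $\|x-\pi\|_W$ over all vector-valued polynomials $\pi(k)$ of degree at most three.

**Lemma 3.** *Let $S\le t/2$ be powers of two. Suppose that $\|g_k\|\le\varrho/t$ for $k\ge t/4$, and let $\Lambda'\ge\max\{1,C\varrho t\}$. Cut $[t,2t)$ into blocks of length $S$. Then the mean of $\operatorname{osc}$ over these blocks is $\lesssim\varrho\,\Phi(t/S,\Lambda')$.*

See Section A.3 for the proof.

This suggests the following *cubic scheme*. If $n<28$, put $\hat x_k=0$. Otherwise let $\nu=\lfloor n/28\rfloor$, let $K'$ be the least power of two with $K'\ge K$, and put $t_j=2^{-j}K'$.

1. For $j=1,2,\dots$, as long as $t_j\ge1$ and $\nu2^{-j/4}\ge2$, cut $[t_j,2t_j)$ into $\nu_j$ equal blocks. Here $\nu_j$ is the largest power of two not exceeding $\min\{t_j,\nu2^{-j/4}\}$.
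2. Let the remaining initial indices form one block, and discard all indices $k\ge K$.
3. While (GD) runs, accumulate the four sums $\sum_k k^ix_k$, $0\le i\le3$, on each block.
4. Run (GD-R) with $x_k$ replaced by $\hat x_k$, the value at $k$ of the least squares cubic on its block.

There are at most $7\nu$ blocks, and each $\hat x_k$ is a linear combination of four stored sums. So this is an $n$-vector scheme. It needs none of $B$, $C$ and $R$, and it makes as many derivative evaluations as exact AD.

**Proposition 4.** *Under A1 and A2 with $\Lambda\ge1$, the cubic scheme satisfies, for all $n,K\ge1$,*
$$\frac1K\sum_{k<K}\|x_k-\hat x_k\|\lesssim R\,\Phi(n,\Lambda).$$

See Section A.4 for the proof. No other choice of subspace does better.

**Proposition 5.** *Let $\Lambda>0$, $1\le n\le K/4096$ and $N\ge64n+4+16\log(2K)$. Let $\mathcal V$ be either the family of all subspaces of dimension at most $n$, or any family of at most $2^{nN}$ sets of at most $K$ points. Then some $f$ satisfying A1 and A2 has the following property. For every $V\in\mathcal V$, at least $K/256$ indices $k<K$ satisfy*
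$$\operatorname{dist}(x_k,V)\gtrsim R\,\Phi(n,\Lambda).$$

See Section A.5 for the proof.

Our main result transfers both bounds to the derivative. Define
$$\Psi(n,\Lambda):=\min\{1,\Lambda\Phi(n,\Lambda)\}=\min\{1,\ \Lambda^{4/3}n^{-7/3},\ \Lambda^2n^{-3}\}.$$

**Proposition 6.**

*(a) Under A1 and A2 with $\Lambda\ge1$ and $BT\ge1$, the error of the cubic scheme is $\lesssim BT\,\Psi(n,\Lambda)$.*

*(b) Let $\Lambda,n,K,N$ be as in Proposition 5. Every $n$-vector scheme and every $n$-bit scheme has error $\gtrsim BT\,\Psi(n,\Lambda)$ on some $C^\infty$ objective that satisfies A1 and A2 and is $\frac1{2T}$-strongly convex in $x$.*

See Section A.6 for the proof.

**Remark.**

- Let $\Lambda,BT\ge1$ and let $\varepsilon$ be below a small absolute constant. The least $n$ for which an $n$-vector scheme guarantees error $\varepsilon BT$ in all dimensions has order $\min\{K,\Lambda^{4/7}\varepsilon^{-3/7},\Lambda^{2/3}\varepsilon^{-1/3}\}$.
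- For vector schemes, (b) remains true if the forward stage may also compute a given number of products of second derivatives at the iterates with vectors. This requires $N$ and $P$ to be large enough, and is proved in Section A.6.
- For bit schemes, (b) is sharp up to a logarithmic factor in the memory when $\Lambda,BT\ge1$. In a polynomial basis that is orthonormal for the block mean, the coefficients of each fit have norm at most $2R$. Rounding them to a net of mesh $Rn^{-3}$, which needs at most $(5n^3)^N$ points, preserves Proposition 4.

With strong convexity, one memory budget serves all run lengths.

**Corollary 7.** *In addition to A1 and A2, let $f(\cdot,u)$ be $m$-strongly convex, with $CR\ge m$ and $B\ge m$. For every $K$, the error of the cubic scheme is*
$$\lesssim\frac Bm\,\Psi\Big(n,\frac{CR}m\Big).$$
*For $K=\lfloor1/(2\alpha m)\rfloor$ and $n\le K/4096$, no $n$-vector scheme has a worst-case error of smaller order in high dimension.*

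See Section A.7 for the proof. The bound does not involve the smoothness constant $L$.

## 4 AD of Heavy-ball Method

For Hessians with spectrum in $[1,\kappa]$, Polyak's method [17] is
$$x_{k+1}=x_k-\alpha g_k+q^2(x_k-x_{k-1}),\qquad x_{-1}=x_0=0, \tag{HB}$$
with $\alpha=4/(\sqrt\kappa+1)^2$ and $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Schemes are defined as before, now for the derivative of this iteration.

**Proposition 8.** *Let $\kappa\ge64$, $K=\lfloor\sqrt\kappa\rfloor$ and $n\le K/8$. Every $n$-vector scheme for (HB) has error $\gtrsim1$ on some $f$ that satisfies A2 with $B=C=1$. Moreover, $f(\cdot,u)$ can be taken quadratic, with spectrum in $[1,\kappa]$ and $\|x^*\|=1$.*

See Section A.8 for the proof.

**Remark.** On the same objectives, Corollary 7 gives error $O(n^{-3})$ for (GD) with step size $1/\kappa$, uniformly in $K$ and $\kappa$. Thus momentum shortens the run but can raise the memory needed to differentiate it. Proposition 8 concerns finite $K$ and does not contradict the asymptotic statements of [1].

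## 5 Conclusion

We determined the worst-case accuracy of deterministic reverse mode differentiation of Gradient Descent with $n$ stored vectors and no recomputation, for convex objectives with Lipschitz second derivatives. A piecewise cubic fit is optimal up to constants. At a fixed small normalized error, it needs $\Theta(\min\{K,\Lambda^{4/7}\})$ vectors. The Heavy-ball method can require a number of vectors proportional to the length of the run. We have not determined what randomized schemes can achieve.

## A Proofs

### A.1 Proof of Lemma 1

We have $g_{k+1}=(I-\bar H_k)g_k$, where $\bar H_k$ is an average of Hessians and $0\preceq\bar H_k\preceq I$. So $\|g_k\|$ is non-increasing. The same argument applies to $\|x_k-x^*\|$.

Convexity and $1$-smoothness give
$$f_k-f_{k+1}\ge\langle g_{k+1},g_k\rangle+\tfrac12\|g_k-g_{k+1}\|^2=\tfrac12\|g_k\|^2+\tfrac12\|g_{k+1}\|^2. \tag{4}$$
Together with the classical bound $f_k-f(x^*)\le R^2/(2k)$ [18, Theorem 3.1], this yields $k\|g_{2k}\|^2\le R^2/(2k)$. Since $\|g_0\|\le R$, we get $\|g_k\|\lesssim R/(k+1)$.

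By (4) and $x_j-x_i=-\sum_{k=i}^{j-1}g_k$, the left side of (2) is at most $\frac12\sum_{k=i}^{j-1}E[i,k+1]$. This proves (2).

For (3), let $\bar g$ be the mean of $g_l,\dots,g_{l+S-1}$. By Jensen's inequality and (2),
$$\|g_l-\bar g\|^2\le E[l,l+S],\qquad \|g_i-\bar g\|^2\le2E[i,i+2S].$$
The triangle inequality gives (3). ∎

### A.2 Proof of Lemma 2

**Step 1: nonnegative functions.** Let $\varphi\ge0$ have a $4C$-Lipschitz Hessian, and let $\varphi(0)\lesssim G$. For $\|v\|=(G/C)^{1/3}$, Taylor's theorem gives
$$0\le\pm\langle\nabla\varphi(0),v\rangle+\tfrac12\langle\nabla^2\varphi(0)v,v\rangle+cG.$$
Adding the two inequalities yields
$$\nabla^2\varphi(0)\succeq-c(C^2G)^{1/3}I. \tag{5}$$
Taking $v$ parallel to the gradient yields
$$\|\nabla^2\varphi(0)\|\lesssim(C^2G)^{1/3}\quad\Longrightarrow\quad\|\nabla\varphi(0)\|\lesssim(CG^2)^{1/3}. \tag{6}$$

**Step 2: the Moreau envelope.** Let $h(X)=\min_x\{f(x)+\|X-x\|^2/(2\tau)\}$. The minimizing $x$ is a $1$-Lipschitz function of $X$, and
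$$\nabla^2h(X)=\tau^{-1}\big[I-(I+\tau\nabla^2f(x))^{-1}\big].$$
Hence $0\preceq\nabla^2h\preceq I/\tau$. By the resolvent identity, $\nabla^2h$ is $C$-Lipschitz.

Put $X_k=x_k+\tau g_k$ and $M_k=\nabla^2h(X_k)$. Then $\nabla h(X_k)=g_k$ and $h(X_k)=f_k+\frac\tau2\|g_k\|^2$. Therefore
$$h(X_j)-h(X_i)-\langle g_i,X_j-X_i\rangle=f_j-f_i-\langle g_i,x_j-x_i\rangle+\tfrac\tau2\|g_j-g_i\|^2. \tag{7}$$

Let $\sigma\ge\tau$. Consider indices $k-S,k,k+S$ with $1\le S\le\sigma$ and $k-S\ge t/4$, such that $[k-S,k+S]$ meets $W$. Define
$$Z=\tfrac12(X_{k-S}+X_{k+S}),\qquad \varphi(v)=h(X_{k-S}+v)+h(X_{k+S}+v)-2h(Z+v).$$
Convexity gives $\varphi\ge0$.

The hypothesis on $a$ gives $E[k-S,k+3S]\lesssim a\sigma$. By (3), the gradients with indices in $[k-S,k+S]$ differ by $\lesssim\sqrt{a\sigma}$. By convexity, $\varphi(0)$ is at most the left side of (7) with $i=k-S$ and $j=k+S$. Using (2), we conclude that
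$$\|Z-X_k\|\lesssim\sqrt a\,\sigma^{3/2},\qquad \varphi(0)\lesssim a\sigma^2. \tag{8}$$
Take $\sigma=2^j\tau$ and note that $C\sqrt a\,\tau^{3/2}=\mu\sqrt{\mu\tau}$. Then (5), (8) and the Lipschitz continuity of $\nabla^2h$ imply
$$M_{k-S}+M_{k+S}-2M_k\succeq-c\mu\big(2^{2j/3}+2^{3j/2}\sqrt{\mu\tau}\big)I. \tag{9}$$

**Step 3: the matrices $M_k$ are almost constant on $W$.** By (9), the bounded sequence $M_k$ is almost convex. We deduce that
$$\|M_l-M_k\|\lesssim\mu':=\min\{\mu,1/\tau\}\qquad(k,l\in W). \tag{10}$$
This is immediate if $4\mu\tau>1$. Otherwise let $J\ge0$ be the largest integer with $2^J\le1/(4\mu\tau)$.

For $k\ne l$ put $k_j=k+2^j(l-k)$, $0\le j\le J$. Since $\mu\ge1/t$, these indices are at least $t/2-2^J\tau\ge t/4$. Applying (9) to the triple $k,k_j,k_{j+1}$ gives
$$M_{k_j}-M_k\preceq\tfrac12(M_{k_{j+1}}-M_k)+c\mu\big(2^{2j/3}+2^{3j/2}\sqrt{\mu\tau}\big)I.$$
Iterating, we obtain
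$$M_l-M_k\preceq\Big[\frac{2^{-J}}\tau+c\mu\sum_{j<J}\big(2^{-j/3}+2^{j/2}\sqrt{\mu\tau}\big)\Big]I\preceq c\mu I.$$
Exchanging $k$ and $l$ proves (10).

**Step 4: second differences of the gradient.** Let $M=H(I+\tau H)^{-1}$, which is $M_k$ at the first index of $W$. Take a triple inside $W$ and $\sigma=\tau$.

By (8), on the segment from $X_k$ to $Z$ the matrix $\nabla^2h$ differs from $M_k$ by $\lesssim\min\{\mu\sqrt{\mu\tau},1/\tau\}\le\mu'$. By (10), it also differs from $M$ by $\lesssim\mu'$. In particular $\|\nabla^2\varphi(0)\|\lesssim\mu$. Now (6) with $G=a\tau^2$ gives
$$\|g_{k-S}+g_{k+S}-2\nabla h(Z)\|\lesssim\theta:=C^{1/3}a^{2/3}\tau^{4/3}=\sqrt{a\tau^2\mu}.$$
Since $\mu'^2\tau\le\mu$, we also have
$$\|\nabla h(Z)-g_k-M(Z-X_k)\|\lesssim\mu'\sqrt a\,\tau^{3/2}\le\theta.$$
Consequently the sequence
$$w_k:=g_k-MX_k=(I+\tau H)^{-1}(g_k-Hx_k)$$
satisfies $\|w_{k-S}+w_{k+S}-2w_k\|\le c\theta$ for every triple in $W$.

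Subtract from $w$ its affine interpolant at the two ends of $W$, and call the result $\tilde w$. Let $k$ maximize $\|\tilde w_k\|$, and let $S$ be its distance to the nearer end. One of $\tilde w_{k\pm S}$ vanishes, so $2\|\tilde w_k\|\le c\theta+\|\tilde w_k\|$. Hence $\|\tilde w_k\|\le c\theta$, as claimed. ∎

### A.3 Proof of Lemma 3

Enlarge $C$ so that $C\varrho t=\Lambda'$. On a block $[p,p+S)$, inequality (2) and Cauchy–Schwarz give
$$\|x_k-x_p+(k-p)g_p\|\le S\sqrt{E[p,p+S]}.$$
The values $E[p,p+S]$ sum to at most $\varrho^2/t^2$. So the mean of the right side over the $t/S$ blocks is at most $\varrho(S/t)^{3/2}$.

It remains to prove the bound with $\Phi_0(v)=\min\{\Lambda'^{1/3}v^{-7/3},\Lambda'v^{-3}\}$ in place of $\Phi$. To each block attach the window $W_p=[p-S,p+S)\subset[t/2,2t)$, of length $\tau=2S$. Let $A(S)$ be the mean of $\operatorname{osc}(W_p)$ over the blocks. It suffices to show that $A(S)\lesssim\varrho\,\Phi_0(t/S)$.

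**Step 1: linearization.** We claim that on each window, with $H$ the Hessian at its first iterate,
$$g_k=Hx_k+\ell_k+(I+\tau H)\xi_k,\qquad \|\xi_k\|\le\theta_p,$$
where $\ell$ is affine and
$$\operatorname{mean}_p\ \tau\theta_p\lesssim\varrho\,\Phi_0(t/S). \tag{11}$$

If $\Lambda'\tau<t$, Taylor's theorem gives $\theta_p\le C\tau^2\varrho^2/t^2$, and (11) follows.

If $\Lambda'\tau\ge t$, let $b_p$ be the supremum of $E[i,j]/(j-i)$ over all $[i,j)\supset W_p$ with $i\ge t/4$. Put $a_p=b_p+\varrho^2/t^3$. Then $(C^2a_p\tau^2)^{1/3}\ge1/t$, so Lemma 2 gives $\theta_p\lesssim C^{1/3}a_p^{2/3}\tau^{4/3}$.

The nonnegative numbers $E[k,k+1]$, $k\ge t/4$, sum to at most $\varrho^2/t^2$. By the Hardy–Littlewood weak type inequality, the intervals on which their mean exceeds $\lambda$ cover $\lesssim\varrho^2/(t^2\lambda)$ indices. Thus the fraction of blocks with $b_p>\lambda$ is $\lesssim\varrho^2/(t^3\lambda)$. Integrating this tail bound gives $\operatorname{mean}_p a_p^{2/3}\lesssim(\varrho^2/t^3)^{2/3}$. Hence $\operatorname{mean}_p\tau\theta_p\lesssim\varrho\Lambda'^{1/3}(\tau/t)^{7/3}$, which is (11).

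**Step 2: comparison with a linear iteration.** On $W_p$ define $z$ by
$$z_{p-S}=0,\qquad z_{k+1}=(I-H)z_k-(I+\tau H)\xi_k.$$
In an eigendirection of $H$ with eigenvalue $\lambda\in[0,1]$, this is a convolution. Its kernel has absolute sum at most $(1+\tau\lambda)\sum_{j<\tau}(1-\lambda)^j\le2\tau$. Young's inequality, summed in squares over the eigendirections, gives $\|z\|_{W_p}\le2\tau\theta_p$.

The sequence $y=x-z$ satisfies $y_{k+1}=(I-H)y_k-\ell_k$. Write $\Delta_\sigma$ for the forward difference with step $\sigma$, and put $d_k=\Delta_1^4y_k$. Then $d_{k+1}=(I-H)d_k$ and
$$\Delta_\sigma^4y_j=\Big(\sum_{l<\sigma}(I-H)^l\Big)^4d_j.$$
Since $0\preceq I-H\preceq I$, it follows that $\sigma^4\|d_k\|\le\|\Delta_\sigma^4y_j\|$ whenever $k\ge j+4\sigma$.

Suppose that $S\ge16$. Take $\sigma=S/16$ and average over the first $\sigma$ indices $j$ of the window. As $\Delta_\sigma^4$ annihilates cubics,
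$$\|d_k\|\lesssim S^{-4}\big(\operatorname{osc}(W_p)+\|z\|_{W_p}\big)\qquad(p-S/2\le k<p+S-4). \tag{12}$$

**Step 3: iteration over scales.** Let $Q$ be a power of two with $16\le Q\le S$. The block $[p,p+S)$ contains $Q$ blocks of length $S/Q$. Their windows $W'$ lie in $[p-S/2,p+S)$ and cover each index at most twice.

By Newton's forward formula, $y$ is within $(2S/Q)^4\max\|d_k\|$ of a cubic on each $W'$, with the maximum over the range in (12). The mean of $\|z\|_{W'}$ over these windows is at most $\sqrt2\|z\|_{W_p}$. So (11) and (12) give
$$A(S/Q)\le c_1Q^{-4}A(S)+c_2\varrho\,\Phi_0(t/S),$$
with $c_1$ and $c_2$ independent of $Q$.

Fix $Q\ge2c_1$ and put $\tilde A(S)=A(S)/(\varrho\,\Phi_0(t/S))$. Since $\Phi_0(v)\le Q^3\Phi_0(Qv)$,
$$\tilde A(S/Q)\le\tfrac12\tilde A(S)+c_2Q^3.$$
For $t/(2Q)<S\le t/2$ we have $A(S)\le\varrho$ and $\Phi_0(t/S)\ge(2Q)^{-3}$. Downward induction now bounds $\tilde A(S)$ by an absolute constant for all $S$. ∎

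### A.4 Proof of Proposition 4

Rescale to $\alpha=1$. For $n<28$ the claim follows from $\|x_k\|\le2R$, so let $n\ge28$.

On a block of length $S$, the fitting errors sum to at most $S$ times the block's $\operatorname{osc}$. This remains true after indices are discarded. If $\nu_j=t_j$, the blocks are singletons and the fit is exact. Otherwise $\nu_j\ge2$ and $\nu_j\asymp\nu2^{-j/4}$. By Lemma 1, we may apply Lemma 3 with $\varrho\asymp R$ and $\Lambda'\asymp\Lambda$. The errors on $[t_j,2t_j)$ therefore sum to
$$\lesssim t_jR\,\Phi(\nu_j,\Lambda)\lesssim2^{-j/4}KR\,\Phi(\nu,\Lambda).$$

The initial block is either $\{0\}$ or has length $\lesssim K\nu^{-4}$, and its $\operatorname{osc}$ is at most $R$. Since $\Phi(\nu,\Lambda)\ge\nu^{-3}$, summing over $j$ completes the proof. ∎

### A.5 Proof of Proposition 5

Rescale so that $T=R=1$. Then $\alpha=1/K$ and $C=\Lambda$.

**Step 1: the objective.** Let $\nu=32n\le K/128$. Let $\rho$ be the median of $\nu^{-3/2}$, $(\Lambda\nu^2)^{-1/3}$ and $\nu^{-1}$. Put $\eta=c_0\nu\,\Phi(\nu,\Lambda)$ for a small absolute constant $c_0$. Substitution in the cases $\Lambda\le\nu$, $\nu\le\Lambda\le\nu^{5/2}$ and $\Lambda\ge\nu^{5/2}$ shows that
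$$\rho\le1/\nu,\qquad \eta\rho\nu^2\le c_0,\qquad \eta\le c_0\nu^{-1/2},\qquad \eta/\rho\le c_0\nu,\qquad \eta/\rho^2\le c_0\Lambda. \tag{13}$$

Fix $\phi\in C_c^\infty(0,1)$ with $0\le\phi\le1$ and $\phi=1$ on $[\frac14,\frac34]$. Fix $\psi\in C_c^\infty(\mathbb R)$ with $\psi(v)=v$ on $[-1,1]$. Write $x=(s,y,z)\in\mathbb R\times\mathbb R^{N-2}\times\mathbb R$. For orthonormal vectors $e_\nu,\dots,e_{2\nu-1}\in\mathbb R^{N-2}$, define
$$f_0(x,u)=\tfrac12(s-1)^2+\tfrac\nu2\|y\|^2+\tfrac12z^2-Buz-\eta\rho\sum_{j=\nu}^{2\nu-1}\phi(8\nu s-j)\,\psi\Big(\frac{\langle y,e_j\rangle}\rho\Big).$$
We work at $u=0$.

At each point at most one summand is active. Its second derivatives in the directions $ss$, $sy$ and $yy$ are $O(\eta\rho\nu^2)$, $O(\eta\nu)$ and $O(\eta/\rho)$. Its third derivatives are $O(\eta/\rho^2)$. By (13), for small $c_0$ the Hessian of $f_0$ is $\Lambda/2$-Lipschitz and lies between $\frac34$ and $\frac54$ times $\operatorname{diag}(1,\nu I,1)$. The minimizer is $(1,0,0)$. So A1 and A2 hold.

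**Step 2: the trajectory.** Put $D=\eta/\nu\le\rho$. By induction, $z_k=0$ and $y_k=\sum_jy_{k,j}e_j$, where
$$y_{k+1,j}=(1-\alpha\nu)y_{k,j}+\alpha\eta\,\phi(8\nu s_k-j),\qquad y_{k,j}\ge0,\qquad \sum_jy_{k,j}\le D.$$
The numbers $s_k$ and $y_{k,j}$ do not depend on the choice of the $e_j$.

We have $s_{k+1}-s_k=\alpha(1-s_k+O(\eta^2))$, which lies in $[\alpha/2,2\alpha]$ while $s_k\le\frac14$. After passing $\frac14$, the sequence $s_k$ does not return. Also $\|y_{k+1}-y_k\|\le2\alpha\eta\le\alpha$.

Let $\mathcal T_j=\{k:8\nu s_k-j\in[\frac12,\frac34]\}$. These groups are disjoint subsets of $[K/16,K)$. Each has at least $K/(128\nu)$ elements, and is immediately preceded by at least that many steps with $\phi(8\nu s_k-j)=1$. Thus for $k\in\mathcal T_j$,
$$\|y_k\|\le D,\qquad y_{k,j}\ge(1-e^{-1/128})D\ge D/200,\qquad y_{k,i}=0\quad(i>j). \tag{14}$$

Put $\delta=10^{-5}D\asymp\Phi(n,\Lambda)$. Say that $V$ *hits* $j$ if some $y_k$ with $k\in\mathcal T_j$ is within $\delta$ of the $y$-component of a point of $V$. It suffices to arrange that every $V\in\mathcal V$ hits at most $\nu/2$ groups.

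**Step 3: subspaces.** Suppose that $2n$ vectors have norm at most $D$, that each is at distance at least $d$ from the span of its predecessors, and that all lie within $\delta$ of a subspace of dimension at most $n$. Then
$$d^2\le2D\delta. \tag{15}$$
Indeed, the singular values of the matrix they form have product at least $d^{2n}$. The squares of the $n$ largest sum to at most $2nD^2$, and those of the $n$ smallest sum to at most $2n\delta^2$. By the inequality of arithmetic and geometric means, the product is at most $(2D\delta)^n$.

If a subspace hit $2n$ groups, then (14) would give such vectors with $d=D/200$. This contradicts (15).

**Step 4: finite families.** Choose the $e_j$ as a uniformly random orthonormal system, and fix $V$ with at most $K$ points. Given its predecessors, $e_j$ is uniform on the unit sphere of a space of dimension $N'\ge N/2$. By (14), a hit forces $e_j$ into one of at most $K^2$ balls of radius $\frac12$, determined by the predecessors.

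Each such ball meets the sphere inside a cap $\{e:\langle e,v\rangle\ge\sqrt3/2\}$ with $\|v\|=1$. A cap $\{\langle e,v\rangle\ge b\}$ has measure at most $e^{-N'b^2/2}$ [19, Lemma 2.2]. So the conditional probability of a hit is at most
$$p:=K^2e^{-3N/16}\le\tfrac14e^{-N/16}.$$
The probability of at least $\nu/2$ hits is therefore at most $2^\nu p^{\nu/2}\le e^{-nN}$. A union bound over the at most $2^{nN}$ sets shows that a suitable system exists. ∎

### A.6 Proof of Proposition 6

**(a)** The cubic scheme returns $r^\top\hat J_K$, where $\hat J_k$ solves (GD-F) with $\hat x_k$ in place of $x_k$. Both $\|J_k\|$ and $\|\hat J_k\|$ are at most $BT$, so the error is at most $2BT$. Subtracting the two recursions gives
$$\|\hat J_{k+1}-J_{k+1}\|\le\|I-\alpha\nabla_x^2f(\hat x_k)\|\,\|\hat J_k-J_k\|+\alpha C(1+\|J_k\|)\|\hat x_k-x_k\|. \tag{16}$$
By Proposition 4 and $BT\ge1$, we get $\|\hat J_K-J_K\|\lesssim BT\Lambda\,\Phi(n,\Lambda)$.

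**(b)** Keep the normalization and notation of Section A.5. Take $f_0$ for the family of sets available to the scheme, and let $V$ be the set selected on $f_0$. Call an iterate *far* if its group is not hit by $V$. We change the curvature at the far iterates in a way that the scheme cannot see.

Among the points $(s_k,y_k)$ of the far iterates, choose a maximal $\delta/4$-separated subset. Around each chosen point place a smooth radial bump $\chi_i$ with values in $[0,1]$, equal to one up to radius $\delta/4$ and zero beyond radius $\delta/2$. Use one fixed profile for all bumps.

By the increment bounds in Step 2 of Section A.5, the $s$-coordinates of the chosen points differ by at least $\delta/12$. So at most $13$ supports overlap. Hence
$$\omega=1-\prod_i(1-\chi_i)$$
satisfies $\|D^j\omega\|\lesssim\delta^{-j}$ for $j\le3$. It equals one at all far iterates and vanishes near the $(s,y)$-projection of $V$.

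Fix $\zeta\in C_c^\infty(\mathbb R)$ with $\zeta(v)=v^2/2$ near zero, and set
$$f_1=f_0+\epsilon\delta^2\,\omega(s,y)\,\zeta(z/\delta),\qquad \epsilon=c_3\min\{1,\Lambda\delta\}.$$
The added term has Hessian $O(\epsilon)$ and third derivative $O(\epsilon/\delta)$. For small $c_3$, the function $f_1$ is $\frac12$-strongly convex and satisfies A1 and A2.

The added term and its gradient vanish on $\{z=0\}$, so the forward stage sees the same data for $f_0$ and $f_1$. The two functions agree near $V$, so the reverse stage returns the same estimate for both.

Let $r$ be the unit vector in the $z$ direction, and let $\dot z_k^i$ denote $r^\top J_k$ for $f_i$. With $\omega_k=\omega(s_k,y_k)$,
$$\dot z_{k+1}^i=\big(1-\alpha(1+i\epsilon\omega_k)\big)\dot z_k^i+\alpha B\qquad(i=0,1).$$
Thus $\dot z_k^0=B(1-(1-\alpha)^k)$, which is $\gtrsim B$ for $k\ge K/16$. Subtracting the recursions and using the at least $K/256$ far iterates gives
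$$\dot z_K^0-\dot z_K^1\ge(1-2\alpha)^K\sum_{k<K}\alpha\epsilon\,\omega_k\dot z_k^0\gtrsim B\epsilon\asymp B\,\Psi(n,\Lambda).$$
On one of the two functions, the error is at least half of this difference.

**Second-order products in the forward stage.** Suppose that a vector scheme computes at most $M$ such products. Let $z$ and $u$ range over $\mathbb R^{M+1}$, and run the forward stage on $f_0$ with $\frac12\|z\|^2$ in place of $\frac12z^2-Buz$. Choose unit vectors $z^\circ$ and $u^\circ$ orthogonal to the $z$- and $u$-components of all vectors used in the products.

Now add $-B\langle u,u^\circ\rangle\langle z,z^\circ\rangle$, and use $\zeta(\langle z,z^\circ\rangle/\delta)$ in the definition of $f_1$. Neither change affects an answer in the forward stage. The argument above then applies with $r=z^\circ$. ∎

### A.7 Proof of Corollary 7

Put $\Lambda_m=CR/m$. Now $\|J_k\|$ and $\|\hat J_k\|$ are at most $B/m$, so the error is at most $2B/m$. This settles $n<84$. For larger $n$ the fit is exact if $K\le2$, so assume $K>2$. By (16), the error is
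$$\lesssim\frac Bm\,\alpha C\sum_{k<K}(1-\alpha m)^{K-1-k}\|\hat x_k-x_k\|.$$
If $mT\le1$, apply Proposition 4 with $C$ enlarged so that $\Lambda=\Lambda_m$.

Let $mT>1$. For $k<K'/4$, the weights are $\lesssim e^{-mT/2}$. The other indices lie in $[t_2,2t_2)\cup[t_1,2t_1)$. Gradient norms contract by the factor $1-\alpha m$ at each step, so Lemma 1 gives $\alpha\|g_k\|\lesssim Re^{-mT/32}/K$ for $k\ge K/16$. On these two ranges, Lemma 3 therefore applies with $\varrho\asymp Re^{-mT/32}$.

Since $\Lambda=mT\Lambda_m$, we have $\Phi(n,\Lambda)\le mT\,\Phi(n,\Lambda_m)$. Altogether the error is
$$\lesssim\frac Bm(mT)^2e^{-mT/32}\Lambda_m\Phi(n,\Lambda_m)\lesssim\frac Bm\Lambda_m\Phi(n,\Lambda_m).$$

For the stated value of $K$ we have $1/(4m)\le T\le1/(2m)$, and Proposition 6(b) gives the lower bound. ∎

### A.8 Proof of Proposition 8

Let $A$ be the adjacency matrix of the path on the basis vectors $e_0,\dots,e_K$, and put $H=\frac{\kappa+1}2I-\frac{\kappa-1}4A$. Its spectrum lies in $[1,\kappa]$. With $x=(y,z)$, define
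$$f_0(x,u)=\tfrac12\langle y+e_0,H(y+e_0)\rangle+\tfrac12z^2.$$
The vectors $v_k=y_k+e_0$ satisfy $v_{k+1}=qAv_k-q^2v_{k-1}$ with $v_{-1}=v_0=e_0$. By induction,
$$v_k=q^k(e_k-qe_{k-1})\qquad(1\le k\le K).$$

Since $q^K\ge e^{-3}$, each $v_k$ is at distance at least $e^{-3}$ from the span of its predecessors. Also $\|v_k\|\le\sqrt2$. Let $V$ be the selected subspace, and take $\delta=e^{-6}/3$. Apply (15) to the span of $e_0$ and the $y$-projection of $V$. Fewer than $2(n+1)\le K/2$ of the points $y_0,\dots,y_{K-1}$ lie within $\delta$ of that projection.

Let $\omega$ be the sum of radial bumps around the other points, as in Section A.6. Their supports are disjoint. Define
$$f_1=f_0-u\,\epsilon\delta\,\omega(y)\,\zeta'(z/\delta).$$
At $u=0$ this is the same quadratic, and A2 holds with $B=C=1$ when $\epsilon$ is a small absolute constant. As before, the scheme cannot distinguish $f_1$ from $f_0$.

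For $f_0$ the derivative is zero. For $f_1$ its $z$-component satisfies $\dot z_{k+1}=2q\dot z_k-q^2\dot z_{k-1}+\alpha\epsilon\,\omega(y_k)$. Since $\omega(y_k)=1$ for at least $K/2$ indices,
$$\dot z_K=\alpha\epsilon\sum_{k<K}(K-k)q^{K-1-k}\omega(y_k)\ge\alpha\epsilon e^{-3}K^2/8\gtrsim1.$$
So the error is $\gtrsim1$ on one of the two functions. ∎
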